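\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\ER}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Pr}{\mathbb{P}}

\title{\textbf{When Prior Knowledge Is Not a Random Sample:\\ Tight Retrieval Bounds under Adversarial Deletions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Hsu, Rashtchian and Saless model retrieval-augmented generation as path finding in a hidden graph, given a known subgraph and an oracle for random neighbors. If the hidden graph is Erd\H{o}s--R\'enyi and the known subgraph is an independent sample with a giant component, a constant number of queries suffices. They ask what happens when the missing edges are chosen adversarially, and how many queries are needed to connect many vertices. We determine the worst-case cost of both tasks. Suppose that the hidden graph has $n$ vertices and average degree $d$, and that the prior keeps $\alpha n$ edges, a fraction $\eta=2\alpha/d$ of the total. For $\alpha\ge1+\varepsilon$, finding a path takes $\Theta(\eta^{-\alpha/(2\alpha-2)})$ queries, until this quantity comes within a logarithmic factor of the prior-free cost $\sqrt n$. The phase transition is thus replaced by a power law, and constant cost requires a constant fraction of all edges. We also find the exponent throughout the window $\alpha\to1$, and the order of the cost of a Steiner tree on $M$ terminals. The lower bounds hold for algorithms that know the deletion rule and may guess edges. One grounded random-walk algorithm matches them.
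\end{abstract}

\section{Introduction}

A language model that answers a multi-hop question uses facts stored during pre-training together with facts retrieved at test time~\cite{Lewis}. Blum, Hsu, Rashtchian and Saless~\cite{BHRS} ask how much must be stored for retrieval to be cheap. In their graph model a vanishing fraction of the facts is enough. Once the stored facts form a giant component, the number of retrievals drops from about $\sqrt n$ to $O(1)$.

Their theorem on random graphs assumes that each fact is stored independently of the others. A filtered or curated corpus need not behave this way, and adversarial deletions are left as an open direction in~\cite[Appendix~B.2]{BHRS}. We show how much of the theorem survives when only the \emph{number} of stored facts is guaranteed. The loss can be total. If the true graph has average degree $n^{0.9}$, a random prior of average degree $1.01$ brings the cost down to $O(1)$. An adversarial prior of average degree $19$ can leave it at $\Omega(\sqrt n)$.

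\subsection{Graph-theoretic Framework for Adversarial Priors}

The true facts form a random graph $G^*\sim\ER(n,d/n)$. An adversary inspects $G^*$ and deletes edges, leaving a prior $G$ with at least $\alpha n$ edges. Random terminals are then drawn. The algorithm sees $G$ and must connect the terminals in $G^*$. Each query returns a random true neighbor of a vertex of its choice. Every stored fact is correct, and the adversary does not know which question will be asked.

For $\alpha>1$, our bounds are expressed through
\begin{equation}\label{eq:params}
\eta=\frac{2\alpha}{d},\qquad \theta=\frac{\alpha}{\alpha-1},\qquad \kappa=\kappa(\alpha)=\eta^{-\theta}.
\end{equation}
Here $\eta$ is essentially the retained fraction of edges. An adversary can fix about $1/\eta$ groups of vertices in advance and delete the edges between groups. By choosing the groups after seeing $G^*$, it can raise their number to about $\kappa$.

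\subsection{Main Results}

\begin{table}[h]
\centering\small
\caption{Retrieval queries for an Erd\H{o}s--R\'enyi true graph. In the adversarial rows, the algorithm is grounded and the lower bounds hold for all algorithms. The last row also assumes $\alpha\ge1+\varepsilon$ and $\eta\le\eta_0(\varepsilon)$, and $f$ is defined in~\eqref{eq:f}.}
\label{tab:results}
\begin{tabular}{lllll}
\toprule
\textbf{Problem}&\textbf{Prior}&\textbf{Range}&\textbf{Queries}&\textbf{Reference}\\
\midrule
$s$--$t$ path&Random&giant component&$O(1)$&\cite{BHRS}\\
&Adversarial&$\alpha\ge1+\varepsilon$, $\kappa\le n/\log^2n$&$\Theta(\sqrt\kappa)$&Cor.~\ref{cor:path}\\
&Adversarial&$\alpha$ fixed, $\kappa\ge n^{1+\varepsilon}$&$\Theta(\sqrt n)$&Cor.~\ref{cor:path}\\
&Adversarial&any $\alpha>1$, $\eta\to0$&$\min\{\kappa,n\}^{1/2+o(1)}$&Cor.~\ref{cor:path}\\
\midrule
Steiner tree&Random&giant component&$O(M)$&\cite{BHRS}\\
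&Adversarial&$M/(f\eta)\le n/\log^2n$&$\Theta(M/\sqrt{f\eta})$&Cor.~\ref{cor:steiner}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:results} collects the bounds. For paths, the worst-case cost is
\[
\Theta\big(\eta^{-\alpha/(2\alpha-2)}\big).
\]
It is bounded only if $\eta=\Omega(1)$, whereas a random prior needs only $\eta$ of order $1/d$. When $d=n^{o(1)}$, the exponent of $n$ falls continuously in a narrow window above average degree two. At $\alpha=1+\lambda\log d/\log n$, with $\lambda>0$ fixed, the cost is $n^{\min\{1,1/\lambda\}/2+o(1)}$.

Blum et al.\ also ask for a tight bound on the cost of connecting $M$ terminals, in terms of the structure and densities of $G$ and $G^*$. We answer this for random $G^*$ and the worst prior of a given density. With few terminals, the adversary should break the prior into small pieces, and the cost is $\Theta(\sqrt{M\kappa})$. With many, it should concentrate the prior on one small set, and the cost is $\Theta(M/\sqrt\eta)$. At the crossover, a mixture of these strategies can be harder than either by an unbounded factor.

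The lower bounds have two ingredients. The first is a deletion rule that depends on all of $G^*$ but never makes an unseen edge more likely. The second is a fragmentation theorem, which finds up to a constant factor how small the components of a subgraph with $\alpha n$ edges can be.

\subsection{Related Work}

The model is due to Blum et al.~\cite{BHRS}. Their lower bound for random graphs builds on Alon, Gr{\o}nlund, J{\o}rgensen and Larsen~\cite{AGJL}. It concerns an independent sample of average degree below one, and uses the independence of the unseen edges. That independence is lost when the prior is chosen from $G^*$ adversarially. Their double-star example shows that a large prior can be useless when $G^*$ has a bottleneck. Our examples use the same $G^*$ as their positive theorem. Queries have also been combined with a subsampled graph for community recovery~\cite{BMOT}. Letting an adversary modify a random input goes back to semi-random models~\cite{BS,FK}.

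The exponent $\alpha/(\alpha-1)$ is known from the Feige--Wagner problem on small dense subgraphs. For fixed $\alpha>1$ and large $d\le n^{1-1/\alpha}$, Janzer, Sudakov and Tomon~\cite{JST} show that every graph of average degree $d$ has a subgraph of average degree at least $2\alpha$ on at most $nd^{-\alpha/(\alpha-1)}(\log d)^{O(1)}$ vertices. They also give the first-moment bound for random graphs from which our Lemma~\ref{lem:squares} starts. For fixed $\alpha$, applying their theorems greedily gives Theorem~\ref{thm:frag}(a) with a loss of $d^{o(1)}$, and gives Theorem~\ref{thm:frag}(b). What is new in Theorem~\ref{thm:frag} is the constant-factor bound and its uniformity in $\alpha$. Janson and Thomason~\cite{JT} fragment random graphs of constant average degree by deleting vertices, and suggest the edge version as a problem. Partitions that capture many edges of a random graph are also studied through modularity~\cite{MS}.

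Our proof of the fragmentation theorem borrows several ideas. Spacing extra edges evenly is a standard way to build balanced graphs~\cite{RV,BC}. We weight subgraphs by a spread distribution, in the sense of~\cite{FKNP}. Combining a weak second-moment bound with concentration is due to Frieze~\cite{Frieze}, and our concentration step is a one-sided inequality of the kind proved by Talagrand~\cite{Talagrand}.

\section{Preliminaries}

All graphs $G\subseteq G^*$ have vertex set $V=[n]$. We write $e(H)$ for the number of edges of $H$, and $e_H(S)$ for the number inside $S$. Logarithms are natural unless marked otherwise.

\subsection{Retrieving with an Adversarial Prior}

As in~\cite{BHRS}, the \emph{retrieval oracle} answers a query $u$ with a uniformly random edge of $G^*$ at $u$, or with $\bot$ if there is none. An algorithm is \emph{grounded} if all its output edges come from $G$ or from the oracle.

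\begin{definition}[Deletion Rule]
An \emph{$\alpha$-rule} is a possibly randomized map that sends each graph $G^*$ to a spanning subgraph $G$ with $e(G)\ge\min\{\alpha n,e(G^*)\}$.
\end{definition}

\begin{definition}[Worst-Case Retrieval Cost]
Draw $M\ge2$ terminals $s_1,\dots,s_M$ uniformly from $V$, independently of each other and of $(G^*,G)$. An algorithm receives $G$ and the terminals. It \emph{succeeds} if it outputs a tree in $G^*$ containing all terminals. Let $Q_M(\alpha)$ be the least positive integer $T$ such that, for every $\alpha$-rule, some algorithm with at most $T$ queries succeeds with probability at least $2/3$.
\end{definition}

The case $M=2$ is the $s$--$t$ path problem. The cost $Q_M(\alpha)$ is nonincreasing in $\alpha$. By Markov's inequality, our lower bounds also apply, up to a constant, to the expected number of queries in the retrieval friendliness condition of~\cite{BHRS}.

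\subsection{Random Graphs \& Asymptotic Notation}

Throughout, $G^*\sim\ER(n,p)$, $d=pn$, $n$ is sufficiently large, and
\[
C_0\log n\le d\le n/100,\qquad 1<\alpha\le d/4,
\]
where $C_0$ is a large absolute constant. The parameters $d,\alpha,M$ may depend on $n$. We put $\ell=\log(1/\eta)$. The letter $C$ denotes an absolute constant that may change between uses. \emph{With high probability} means with probability $1-o(1)$.

Call $G^*$ \emph{typical} if all its degrees lie in $[d/2,2d]$ and all nontrivial eigenvalues of its random walk have absolute value at most $1/2$. This holds with high probability. The degree bounds follow from Chernoff's inequality. For $d\ge C_0\log n$, the nontrivial eigenvalues are $O(1/\sqrt d)$ in absolute value with high probability~\cite[Theorem~1.1]{HKP}.

\section{Lower Bounds}

We first reduce lower bounds to the existence of subgraphs with small components. We then construct these subgraphs and derive bounds for paths and trees.

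\medskip\noindent\textbf{Hiding the Deleted Edges.}
Small components alone do not imply hardness, because the choice of $G$ could encode information about deleted edges. The adversary can prevent this.

\begin{definition}[Fragmented Graph]
A graph on $V$ is \emph{$(m,b)$-fragmented} if its components with more than $m$ vertices together contain at most $bn$ vertices.
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose that with high probability $G^*$ has an $(m,b)$-fragmented spanning subgraph with at least $\alpha n$ edges. Then, reading $M/0$ as $\infty$,
\[
Q_M(\alpha)+M\ \ge\ \tfrac1{50}\min\Big\{\frac Mb,\ \sqrt{\frac{Mn}{m}}\Big\}.
\]
\end{lemma}

The rule lists all suitable graphs in a fixed order and keeps the first one contained in $G^*$. Beyond the prior itself, the algorithm learns only that certain other graphs are absent. Every unseen edge therefore has conditional probability at most $p$, and this remains true after adaptive retrieval. The proof is in Appendix~\ref{app:hide}.

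\medskip\noindent\textbf{Fragmenting a Random Graph.}
The next theorem is the main construction.

\begin{theorem}\label{thm:frag}
With high probability, $G^*$ has a subgraph with at least $\alpha n$ edges in which every component has
\begin{enumerate}
\item[(a)] at most $C^\theta\max\{n/\kappa,\ \log^2n\}$ vertices;
\item[(b)] $O_{\alpha,\varepsilon}(1)$ vertices, if $\alpha>1$ and $\varepsilon>0$ are fixed and $\kappa\ge n^{1+\varepsilon}$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:squares} below shows that $n/\kappa$ is optimal up to a factor $C^\theta$. The construction cannot afford to lose a constant fraction of its edges, since that would change the exponent $\theta$. We build a random graph whose pieces have density almost exactly $\alpha$, have no denser parts, and still have high entropy. A second-moment bound places such a graph in $\ER(n,p/2)$ with probability $\exp(-O(\eta\alpha n))$. Doubling the edge probability then makes all but $O(\eta\alpha n+\log n)$ edges of some such graph appear with high probability. Appendix~\ref{app:frag} has the details.

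\medskip\noindent\textbf{Paths.}
Apply Lemma~\ref{lem:hide} with $M=2$ and $b=0$ to these subgraphs, and use $Q_2+2\le3Q_2$. This gives our main lower bound.

\begin{theorem}\label{thm:pathlower}
We have $Q_2(\alpha)\ge C^{-\theta}\min\{\sqrt\kappa,\ \sqrt n/\log n\}$. If $\alpha>1$ and $\varepsilon>0$ are fixed and $\kappa\ge n^{1+\varepsilon}$, then $Q_2(\alpha)=\Omega_{\alpha,\varepsilon}(\sqrt n)$.
\end{theorem}

For $d\le\sqrt n$, the theorem also holds if the algorithm may use the verifier oracle of~\cite{BHRS}; see Remark~\ref{rem:verifier}.

\medskip\noindent\textbf{Steiner Trees.}
For $M$ terminals, define
\begin{equation}\label{eq:f}
M_*=\eta\kappa=\eta^{-1/(\alpha-1)},\qquad
f=\max\big\{g\in(0,1]:\ g\,M_*^{1+g}\le M\big\}.
\end{equation}

\begin{theorem}\label{thm:steinerlower}
Fix $\varepsilon>0$. If $\alpha\ge1+\varepsilon$, $\eta\le1/200$ and $2\le M\le n$, then
\[
Q_M(\alpha)+M=\Omega_\varepsilon\Big(\min\Big\{\frac{M}{\sqrt{f\eta}},\ \frac{\sqrt{Mn}}{\log n}\Big\}\Big).
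\]
\end{theorem}

The adversary puts about an $f$ fraction of its edges inside a set of about $\sqrt{f\eta}\,n$ vertices. The remaining edges can then be split into smaller components than before. The choice~\eqref{eq:f} balances the cost of using the dense set against the cost of using the small components. The proof is in Appendix~\ref{app:steiner}.

\section{Upper Bounds: Test-Time Augmentation with Any Prior}

\subsection{Paths}

A fragmented prior has no giant component to aim for. Algorithm~\ref{alg:walk} builds a substitute by joining the components met along a random walk. Each step of a walk is one retrieval query.

\begin{algorithm}[h]
\caption{Walk and Attach}\label{alg:walk}
\begin{algorithmic}[1]
\Require prior $G$, terminals $s_1,\dots,s_M$, integer $T\ge1$.
\State Walk for $T-1$ steps from $s_1$.
\State $W\gets$ the union of the components of $G$ visited by this walk.
\For{$i=2,\dots,M$}
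\State Walk from $s_i$ until the walk is in $W$.
\State Give up as soon as these walks need more than $T$ steps in total.
\EndFor
\State \Return a tree containing the terminals, made of prior and retrieved edges.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
There is an absolute constant $C_2\ge1$ with the following property. Let $G^*$ be typical, and let $G\subseteq G^*$ have components of sizes $w_1n,w_2n,\dots$. If
\begin{equation}\label{eq:criterion}
\sum_i\min\{Tw_i,\ (Tw_i)^2\}\ \ge\ C_2M,
\end{equation}
then Algorithm~\ref{alg:walk} succeeds with probability at least $0.9$, using at most $2T$ queries.
\end{lemma}

A union bound shows that some component has about $n/\kappa$ vertices or more. That alone would give only $O(\kappa)$ queries. The next lemma gives the same bound for the average size of the component containing a random vertex, and this saves a square root.

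\begin{lemma}\label{lem:squares}
With probability at least $0.99$, the following holds for all $1<\alpha\le d/4$ at once. If $S_1,S_2,\dots$ are disjoint sets with $\sum_ie_{G^*}(S_i)\ge\alpha n$, then
\[
\sum_i\big(|S_i|/n\big)^2\ \ge\ C^{-\theta}/\kappa .
\]
\end{lemma}

\begin{theorem}\label{thm:pathupper}
We have $Q_2(\alpha)\le\min\{C^\theta\sqrt\kappa,\ C\sqrt n\}$. Algorithm~\ref{alg:walk} attains this bound without knowing the deletion rule.
\end{theorem}

\begin{corollary}\label{cor:path}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\alpha\ge1+\varepsilon$ and $\kappa\le n/\log^2n$, then $Q_2(\alpha)=\Theta_\varepsilon\big(\eta^{-\alpha/(2\alpha-2)}\big)$.
\item[(b)] If $\alpha>1$ is fixed and $\kappa\ge n^{1+\varepsilon}$, then $Q_2(\alpha)=\Theta_{\alpha,\varepsilon}(\sqrt n)$.
\item[(c)] For all $1<\alpha\le d/4$, $\ \log Q_2(\alpha)=(\tfrac12+o(1))\log\min\{\kappa,n\}+O(1)$.
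\item[(d)] $Q_2(\alpha)=O(1)$ if and only if $\eta=\Omega(1)$.
\end{enumerate}
\end{corollary}

These statements are proved in Appendices~\ref{app:walk}--\ref{app:path}.

\subsection{Beyond Paths: Steiner Trees}

The same algorithm is optimal for many terminals. Either the small components of the prior hold enough edges for Lemma~\ref{lem:squares} to apply, or the large ones cover $\Omega(\sqrt{f\eta}\,n)$ vertices. Appendix~\ref{app:steiner} gives the proof.

\begin{theorem}\label{thm:steinerupper}
Under the assumptions of Theorem~\ref{thm:steinerlower},
$Q_M(\alpha)=O_\varepsilon\big(\min\{M/\sqrt{f\eta},\ \sqrt{Mn}\}\big)$.
\end{theorem}

For small $\eta$, the additive $M$ in Theorem~\ref{thm:steinerlower} is negligible next to $M/\sqrt{f\eta}$. The two theorems then match.

\begin{corollary}\label{cor:steiner}
For every $\varepsilon>0$ there is $\eta_0>0$ such that, if $\alpha\ge1+\varepsilon$, $\eta\le\eta_0$ and $M/(f\eta)\le n/\log^2n$, then $Q_M(\alpha)=\Theta_\varepsilon(M/\sqrt{f\eta})$.
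\end{corollary}

Solving~\eqref{eq:f} gives $f=\Theta(M/M_*)$, $f=\Theta(\log\log M/\log M)$ and $f=\Theta_\varepsilon(1)$, respectively, in the following three ranges:
\[
Q_M(\alpha)=
\begin{cases}
\Theta(\sqrt{M\kappa})&\text{if } M\le M_*/(1+\log M_*),\\[2pt]
\Theta\Big(\frac{M}{\sqrt\eta}\sqrt{\frac{\log M}{\log\log M}}\Big)&\text{if } M=\Theta(M_*)\text{ and }M\to\infty,\\[4pt]
\Theta(M/\sqrt\eta)&\text{if } M\ge M_*^{1+\varepsilon}.
\end{cases}
\]

\section{Conclusion}

Constant-query retrieval from a sparse prior depends on how the prior was sampled, even when the true graph is random and every stored fact is correct. The number of stored facts alone guarantees only a power law, whose order we have determined for paths and for Steiner trees.

\medskip\noindent\textbf{Limitations.}
Our bounds differ by a factor $C^\theta$, so for $\alpha\to1$ we determine only the exponent. A factor $\log n$ remains when the cost is close to its prior-free value, except in Corollary~\ref{cor:path}(b). The deletion rule is not computationally efficient. The upper bounds are for random terminals, and all results assume an Erd\H{o}s--R\'enyi true graph.

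\appendix
\section{Appendix}

We often use $\binom Nj\le(\e N/j)^j$ and $N(N-1)\cdots(N-j+1)\ge(N/\e)^j$, the latter for $j\le N$.

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
Fix an ordering of the family $\mathcal F$ of $(m,b)$-fragmented graphs on $V$ with at least $\alpha n$ edges. The rule outputs the first member of $\mathcal F$ contained in $G^*$. If there is none, it outputs $G^*$, which then lies outside $\mathcal F$. Let $\mathcal E$ be the event that $G\in\mathcal F$ and all degrees of $G^*$ are at least $d/2$. It holds with high probability.

Consider an algorithm with $T$ queries, and put $N=T+M$. By averaging, we may assume that it is deterministic.

\paragraph{Unseen edges.}
A \emph{history} $\tau$ consists of a prior $H\in\mathcal F$, the terminals, and the queries and answers so far. Let $E_\tau$ consist of the edges of $H$ and the retrieved edges. For a history consistent with the algorithm, with queries $u_1,u_2,\dots$,
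\begin{multline}\label{eq:likelihood}
\Pr[\tau\mid G^*=\Gamma]=n^{-M}\,\mathbf 1\{E_\tau\subseteq\Gamma\}\,
\mathbf 1\{\Gamma\text{ contains no member of $\mathcal F$ before }H\}\\
\times\prod_{i:\text{ edge returned}}\frac1{\deg_\Gamma(u_i)}
\prod_{i:\ \bot\text{ returned}}\mathbf 1\{\deg_\Gamma(u_i)=0\}.
\end{multline}
Adding a pair outside $E_\tau$ to $\Gamma$ cannot increase this expression. Match each graph containing that pair with the graph obtained by removing it. Bayes' rule then gives
\begin{equation}\label{eq:posterior}
\Pr[uv\in G^*\mid\tau]\le p\qquad\text{for every }uv\notin E_\tau .
\end{equation}
If the next query is $u$ and $uv\notin E_\tau$, it follows that
\begin{equation}\label{eq:answer}
\Pr[\mathcal E\text{ holds and the answer is }uv\mid\tau]\le\frac{p}{d/2}=\frac2n .
\end{equation}

\paragraph{Collisions.}
Form a sequence of at most $N$ \emph{draws} as follows. List the terminals first. Then, for each query that returns an edge not already known, list the returned neighbor. A draw is a \emph{collision} if its component in $H$ has more than $m$ vertices or contains an earlier draw.

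At any time, at most $bn+Nm$ vertices would produce a collision. The terminals are uniform, and the other draws obey~\eqref{eq:answer}. The number $X$ of collisions therefore satisfies
\[
\E[X\mathbf 1_{\mathcal E}]\le2N(b+Nm/n).
\]

Suppose that the final set $E_\tau$ connects the terminals. Contract each component of $H$ to a node, and let $z$ be the number of nodes in the connected piece containing the terminals. This piece contains at least $z-1$ retrieved edges outside $H$, so its nodes receive at least $M+z-1$ draws. Each node receives at most one draw that is not a collision. Hence $X\ge M-1$.

If $E_\tau$ does not connect the terminals, a correct output must use a pair outside $E_\tau$. The output is determined by $\tau$, so by~\eqref{eq:posterior} it is correct with conditional probability at most $p$. Altogether,
\[
\Pr[\text{success}]\le o(1)+p+\frac{2N(b+Nm/n)}{M-1}.
\]
If $N\le\frac1{50}\min\{M/b,\sqrt{Mn/m}\}$, the last term is at most $4(1/50+1/2500)<0.1$. The success probability is then below $2/3$.
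\end{proof}

\begin{remark}\label{rem:verifier}
Let $M=2$, and also allow queries that ask whether a given pair is an edge. A negative answer multiplies~\eqref{eq:likelihood} by a nonincreasing indicator, so~\eqref{eq:posterior} still holds. Stop and count a success at the first positive answer on an unknown pair. This adds at most $pT$ to the bound above, which is less than $0.03$ when $d\le\sqrt n$ and $T\le\sqrt{2n}/50$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:frag}}\label{app:frag}

We work with a density $a$ slightly larger than $\alpha$. Write
\[
\vartheta=\frac a{a-1},\qquad \zeta=\frac{2a}d,\qquad D=30(60\e)^{2\vartheta}.
\]
The first step constructs one piece of the prior.

\begin{lemma}[Random Block]\label{lem:block}
Let $a>1$ and $h\ge2$, and let $m\ge Dh$ be an integer. On any set of $m$ vertices there is a random simple graph $F$ such that:
\begin{enumerate}
\item[(i)] $F$ has maximum degree at most $4a$, and $e_F(U)\le a|U|$ for every set $U$;
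\item[(ii)] $e_F(U)\le\frac{a+1}2(|U|-1)$ whenever $1\le|U|\le h$;
\item[(iii)] any $j$ distinct pairs all belong to $F$ with probability at most $(11a/m)^j$;
\item[(iv)] $\E\,e(F)\ge am-4Da^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put the vertices in a uniformly random order, and join consecutive vertices to form a path. The $i$th vertex \emph{owns} the interval $[i-1,i)$. Let $r=\lfloor(a-1)m\rfloor$. Then $r\ge1$, because $m\ge D\ge\vartheta$.

Cut $[0,m)$ into $2r$ cells of equal length, and choose an independent uniform point in each. Match the first $r$ cells to the last $r$ cells by a uniformly random bijection. For each matched pair, add a \emph{chord} between the owners of its two points. The resulting multigraph has $m-1+r\ge am-2$ edges. We obtain $F$ from it by deleting edges, which preserves (i) and (iii).

\paragraph{Density.}
An interval of length $v$ meets at most $2(a-1)v+2$ cells. So all degrees are at most $2a+2\le4a$. Split a set $U$ into maximal runs of consecutive vertices, of lengths $v_1,v_2,\dots$. It spans $\sum_i(v_i-1)$ path edges. Each chord inside $U$ uses two cells, so $U$ spans at most $\sum_i((a-1)v_i+1)$ chords. The total is at most $a|U|$, which proves (i).

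\paragraph{Probability of containing given edges.}
A set of $j$ pairs can lie in the path only if it is a union of disjoint paths. It then does so with probability at most $2^j(m-j)!/m!\le(2\e/m)^j$.

Now fix the order. Let $\omega(c,x)$ be the probability that $x$ owns the point in cell $c$, so that $\sum_c\omega(c,x)=2r/m$. Any $j$ disjoint pairs of cells are all matched with probability at most $(\e/r)^j$. Take a list of $j$ vertex pairs, allowing loops and repetitions. Summing over the cells at their ends, the expected number of ways to realize the list by distinct chords is at most
\begin{equation}\label{eq:chords}
\Big(\frac{2r}m\Big)^{2j}\Big(\frac\e r\Big)^j\le\Big(\frac{4\e(a-1)}m\Big)^j .
\end{equation}
Sum over the ways to divide $j$ distinct pairs between the path and the chords. Since $2\e+4\e(a-1)\le11a$, we get (iii).

By~\eqref{eq:chords}, the expected numbers of loops, of chords parallel to a path edge, and of pairs of parallel non-loop chords are at most $11a$, $11a$ and $61a^2$. Making the graph simple thus costs at most $83a^2$ edges in expectation.

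\paragraph{Removing small dense sets.}
For $2\le v\le h$, let $j_v=\lfloor\frac{a+1}2(v-1)\rfloor+1$. An \emph{obstruction} is a set of $v$ vertices together with $j_v$ edges inside it. Put $x=j_v-(v-1)$. Then $x\ge1$ and $v-1\le2x/(a-1)\le2\vartheta x$. By (iii), the expected number of obstructions on $v$ vertices is at most
\begin{align*}
\binom mv\binom{\binom v2}{j_v}\Big(\frac{11a}m\Big)^{j_v}
&\le\Big(\frac{\e m}v\Big)^v\Big(\frac{30v}m\Big)^{j_v}
=\frac{\e m}v\,(30\e)^{v-1}\Big(\frac{30v}m\Big)^x\\
&\le2^{-(v-1)}\,\frac{\e m}v\Big(\frac{Dv}m\Big)^x\le2^{-(v-1)}\,\e D .
\end{align*}
The last step uses $Dv\le m$. Delete one edge from each obstruction. This ensures (ii) and costs at most $\e D$ edges in expectation. Finally, $2+83a^2+\e D\le4Da^2$ gives (iv).
\end{proof}

The next lemma turns a small probability of containment into a high probability of near containment. The proof is Talagrand's induction~\cite{Talagrand}. Let $\mu_q$ be the law of a random subset of $[N]$ that contains each element independently with probability $q$.

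\begin{lemma}\label{lem:boost}
Let $0<q\le1/2$, and let $\mathcal A$ be a nonempty family of subsets of $[N]$ that is closed under taking supersets. Put $\phi(W)=\min_{H\in\mathcal A}|H\setminus W|$. Then
$\mu_q(\mathcal A)\cdot\E_{W\sim\mu_{2q}}2^{\phi(W)}\le1$.
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. For $N\ge1$, let $\mathcal A_0\subseteq\mathcal A_1$ be the families on $[N-1]$ obtained by requiring $N$ to be absent or present. Let $\phi_0,\phi_1$ be the corresponding functions, with $\phi_0=\infty$ if $\mathcal A_0$ is empty. If $N\in W$, then $\phi\le\phi_1$. Otherwise $\phi\le\min\{\phi_0,1+\phi_1\}$.

Put $x=\mu_q(\mathcal A_0)/\mu_q(\mathcal A_1)\in[0,1]$. By induction, the product in the lemma is at most
\[
\big(q+(1-q)x\big)\big(2q+(1-2q)\min\{1/x,2\}\big).
\]
This is increasing on $[0,1/2]$. On $[1/2,1]$ it equals
\[
\Big(1+\frac{q(1-x)}x\Big)\big(1-2q(1-x)\big)\le\big(1+2q(1-x)\big)\big(1-2q(1-x)\big)\le1.\qedhere
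\]
\end{proof}

\begin{proposition}\label{prop:pack}
There is an absolute constant $A$ with the following property. Let $a>1$ and $h\ge2$, let $k$ be a positive integer, and put $m=\lfloor n/k\rfloor$. Suppose that
\begin{equation}\label{eq:hyp}
m\ge A^\vartheta h,\qquad \zeta k\ge1,\qquad (A\zeta k)^a\le k^{1-2/h}.
\end{equation}
Then, with probability at least $1-1/n$, $G^*$ has a subgraph whose components have at most $m$ vertices and whose number of edges is at least
\begin{equation}\label{eq:loss}
an-Aa\zeta n-A^\vartheta a^2k-\log_2(2n).
\end{equation}
\end{proposition}

\begin{proof}
Put $\gamma=(164/A)^a$. Choose $A\ge240$ so large that $A^\vartheta\ge10D$ and $164(11a)^2\gamma\le1/4$ for all $a>1$. Note that~\eqref{eq:hyp} forces $\zeta\le1$.

\paragraph{A distribution over priors.}
Choose $k$ disjoint $m$-subsets of $V$ uniformly at random, and put an independent block from Lemma~\ref{lem:block} on each. Call the union $H$. By (i) and (iv), $an-e(H)$ is nonnegative and has mean at most $ak+4Da^2k\le5Da^2k$. Hence $e(H)\ge an-10Da^2k$ with probability at least $1/2$. Let $\nu$ be the law of $H$ conditioned on this event.

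Let $J$ be a graph with $j$ edges, $v$ vertices, $c$ components and no isolated vertices. For $J\subseteq H$ to hold, each component of $J$ must lie in one block. There are at most $k^c$ assignments of components to blocks, and each holds with probability at most $m^v/(n/\e)^v\le(\e/k)^v$. Using (iii) and $v\le2j$, we obtain
\[
\nu(J\subseteq H)\le2\,k^{-(v-c)}\big(11\e^2a/m\big)^j .
\]
Let $q=p/2$ and $y=163\zeta k$. Since $m\ge n/(2k)$, this gives
\begin{equation}\label{eq:spread}
\nu(J\subseteq H)\,q^{-j}\le2\,k^{-(v-c)}y^j .
\end{equation}

\paragraph{Second moment.}
For $\Gamma\sim\ER(n,q)$, let $Z=\sum_H\nu(H)\,q^{-e(H)}\mathbf 1\{H\subseteq\Gamma\}$. Then $\E Z=1$. With $H,H'$ drawn independently from $\nu$,
\[
\E Z^2=\E\,q^{-e(H\cap H')}\le\E_H\sum_{J\subseteq E(H)}\nu(J\subseteq H')\,q^{-e(J)}.
\]
Apart from the factor $2$, the bound~\eqref{eq:spread} is a product over the components of $J$. Therefore $\E Z^2\le2\,\E_H\exp(\Sigma_H)$, where
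\[
\Sigma_H=\sum_{\substack{J\subseteq H\text{ connected}\\ e(J)\ge1}}k^{-(|V(J)|-1)}\,y^{e(J)}.
\]

Fix $H$ in the support of $\nu$. Put $Y=164\zeta k\ge1+y$, so that $Y^a\le\gamma k^{1-2/h}$ by~\eqref{eq:hyp}. The terms of $\Sigma_H$ with a given vertex set $U$ of size $v$ sum to at most $k^{-(v-1)}Y^{e_H(U)}$. A graph of maximum degree $\Delta$ has at most $n(\e\Delta)^{v-1}$ connected sets of size $v$, so $H$ has at most $n(11a)^{v-1}$. We consider three ranges.
\begin{itemize}
\item For $v=2$, the terms are single edges. They sum to at most $an\cdot y/k=163a\zeta n$.
\item For $3\le v\le h$, property (ii) bounds the contribution of one set by
\[
\Big(\frac Yk\cdot\frac{Y^a}k\Big)^{(v-1)/2}\le(164\zeta\gamma)^{(v-1)/2}.
\]
These sets contribute at most $n\sum_{v\ge3}(\zeta/4)^{(v-1)/2}\le\zeta n$ in total.
\item For $v>h$, property (i) bounds the contribution of one set by
\[
k\,(Y^a/k)^v\le\gamma^vk^{1-2v/h}\le\gamma^v/k\le\zeta\gamma^v .
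\]
These sets contribute at most $\zeta n\sum_{v\ge1}(11a\gamma)^v\le\zeta n$ in total.
\end{itemize}
Thus $\Sigma_H\le165a\zeta n$. By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge\frac12\exp(-165a\zeta n)$.

\paragraph{Doubling the edge probability.}
Apply Lemma~\ref{lem:boost} to the family of graphs that contain a member of the support of $\nu$. It gives $\E\,2^{\phi(G^*)}\le2\exp(165a\zeta n)$. By Markov's inequality, with probability at least $1-1/n$, some $H$ in the support has at most $240a\zeta n+\log_2(2n)$ edges outside $G^*$. The graph $H\cap G^*$ is the required subgraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frag}]
We first record a simple bound. Fix a partition of $V$ into $\lfloor1/(2\eta)\rfloor$ nearly equal parts. Each part has at most $5\eta n$ vertices. The expected number of edges inside parts is at least $pn(2\eta n-1)/2\ge1.9\alpha n$. By Chernoff's inequality, components of size at most $5\eta n$ are achievable with high probability.

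\paragraph{Part (a).}
Let $\bar\kappa=\min\{\kappa,n/\log^2n\}$, and take a constant $C_1$ that is large in terms of $A$. If $\bar\kappa\le C_1^\theta/\eta$, the fixed partition suffices. So assume otherwise. Then $\exp(\theta\ell/\alpha)=\eta\kappa>C_1^\theta$, which implies $\eta<1/C_1$ and $\alpha\le\ell\le\log n$. Set
\[
\xi=\frac1{\log\bar\kappa},\qquad a=(1+\xi)\alpha,\qquad h=\frac2\xi,\qquad k=\Big\lceil\frac{\bar\kappa}{C_1^\theta}\Big\rceil .
\]
We have $1/\log n\le\xi\le1$, $\ \eta\le\zeta\le2\eta$, $\ \vartheta\le\theta$, and $1/\eta\le k\le2\bar\kappa/C_1^\theta$.

We check~\eqref{eq:hyp}. First, $m\ge C_1^\theta\log^2n/4\ge A^\vartheta h$. Second, $\zeta k\ge1$. The third condition says $A\zeta\le k^{(1-\xi)/a-1}$. It holds because
\[
k^{(1-\xi)/a-1}\ge k^{-1/\theta-2\xi}\ge\e^{-2}k^{-1/\theta}\ge\frac{C_1\eta}{2\e^2}.
\]

It remains to show that each of the three losses in~\eqref{eq:loss} is at most a third of $an-\alpha n=\xi\alpha n$. The first is at most $4A\alpha\eta n$, so we need $\eta\log\bar\kappa\le1/(12A)$. If $\alpha\le2$, then $\eta\log\bar\kappa\le4\log n/d\le4/C_0$. If $\alpha>2$, then $\eta\log\bar\kappa\le2\eta\log(1/\eta)$, with $\eta<1/C_1$. Both are small enough when $C_0$ and $C_1$ are large. The second loss is at most
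\[
\frac{8(A/C_1)^\theta\alpha^2n}{\log^2n}\le\frac{8A}{C_1}\cdot\frac{\alpha n}{\log n}\le\frac{\xi\alpha n}3 .
\]
The third is at most $n/(3\log n)$. Proposition~\ref{prop:pack} now gives a subgraph with at least $\alpha n$ edges and components of size at most $n/k\le C_1^\theta n/\bar\kappa$.

\paragraph{Part (b).}
Choose constants $a>\alpha$ and $h\ge2$ with $1-(1-2/h)/a<(1+\varepsilon)/\theta$. This is possible because the left side tends to $1/\theta$ as $a\to\alpha$ and $h\to\infty$. Let $k=\lfloor n/m_0\rfloor$ for a large constant integer $m_0\ge A^\vartheta h$.

If $\eta k<1$, the fixed partition already has parts of bounded size. Otherwise the first two conditions of~\eqref{eq:hyp} hold. The third holds for large $n$, since $\zeta=O(n^{-(1+\varepsilon)/\theta})$. The total loss in~\eqref{eq:loss} is at most $o(n)+A^\vartheta a^2n/m_0$, which is less than $(a-\alpha)n$ when $m_0$ is large. The components have at most $2m_0$ vertices.
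\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

\begin{proof}
Let $P$ be the transition operator of the walk and $\pi$ its stationary law. Since $\pi(v)\ge1/(4n)$, starting a walk uniformly rather than from $\pi$ multiplies the expectation of any nonnegative quantity by at most $4$. For a stationary walk $X_1,\dots,X_T$ and any function $\psi$, the eigenvalue bound gives
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_{t=1}^T\psi(X_t)\Big)\le T\Big(1+2\sum_{j\ge1}2^{-j}\Big)\E_\pi\psi^2=3T\,\E_\pi\psi^2 .
\end{equation}

\paragraph{The set $W$ is large.}
Let $\pi_i\ge w_i/4$ be the stationary mass of the $i$th component, and let $N_i$ count the visits of the first walk to it. Put
\[
g_i=\min\{1,T\pi_i\},\qquad \Psi=\sum_iT\pi_ig_i,\qquad Y=\sum_iN_ig_i,\qquad R=\sum_i\frac{N_i^2g_i^2}{T\pi_i}.
\]
By~\eqref{eq:criterion}, $\Psi\ge C_2M/16$. For a stationary start, $\E Y=\Psi$, and~\eqref{eq:var} gives $\operatorname{Var}Y\le3\Psi$ and $\E R\le\sum_i(T\pi_i+3)g_i^2\le4\Psi$.

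For a uniform start, we therefore have $Y\ge\Psi/2$ and $R\le400\Psi$, except with probability at most $4(12/\Psi+1/100)$. Applying Cauchy--Schwarz over the visited components gives $Y^2\le R\cdot T\pi(W)$. Outside the exceptional event, then, $\pi(W)\ge\Psi/(1600T)$.

\paragraph{The other walks reach $W$.}
Take norms in $L^2(\pi)$. If $\psi$ vanishes on $W$, then $(\E_\pi\psi)^2\le(1-\pi(W))\|\psi\|^2$, and so
\[
\|P\psi\|^2\le(\E_\pi\psi)^2+\tfrac14\operatorname{Var}_\pi\psi\le\big(1-\tfrac34\pi(W)\big)\|\psi\|^2 .
\]
Iterating, a stationary walk stays outside $W$ for $j$ steps with probability at most $(1-\frac38\pi(W))^j$. Its expected hitting time is at most $3/\pi(W)$.

The other terminals are uniform and independent of $W$. Outside the exceptional event, their walks have expected total length at most $12M/\pi(W)\le19200MT/\Psi$. This is at most $T/100$ when $C_2$ is large. The total failure probability is at most $48/\Psi+0.04+0.01\le0.1$.
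\end{proof}

\subsection{Proof of Lemma~\ref{lem:squares}}\label{app:squares}

\begin{proof}
For a nonempty set $S$, write $x=|S|/n$ and $\rho=e_{G^*}(S)/|S|$. Let $\mathcal D$ be the event that
\begin{equation}\label{eq:sparse}
\Big(\frac{2\rho}{\e xd}\Big)^\rho\le\frac{600}x\qquad\text{for every $S$ with }\rho>0.
\end{equation}
For sets of size $v$, let $j$ be the least positive integer such that $\rho=j/v$ violates~\eqref{eq:sparse}. A given set spans at least $j$ edges with probability at most $(\e v^2p/(2j))^j<(x/600)^v$. There are at most $(\e/x)^v$ such sets. So $\mathcal D$ fails with probability at most $\sum_{v\ge1}(\e/600)^v<0.01$.

Assume $\mathcal D$ and fix $\alpha$. Put $\Lambda=\max\{1,\ell/\alpha\}$. For a set $S$, define $y$ by $\rho=\alpha+(\alpha-1)y$. We claim that
\begin{equation}\label{eq:tangent}
1+2\Lambda y\le C^\theta\kappa x .
\end{equation}

This is trivial if $y\le-1/(2\Lambda)$, so assume otherwise. Then $\rho-1=(\alpha-1)(1+y)\ge(\alpha-1)/2$. It follows that $2\rho/\alpha\ge1$, and that $\theta'=\rho/(\rho-1)$ lies in $[1,2\theta]$. Rearranging~\eqref{eq:sparse} gives $x\ge(\eta\rho/(600\e\alpha))^{\theta'}$. Hence
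\[
\kappa x\ge(1200\e)^{-2\theta}\cdot\frac{2\rho}\alpha\,\e^z,\qquad\text{where } z=\ell(\theta-\theta')=\theta\cdot\frac\ell\alpha\cdot\frac y{1+y}.
\]
If $y\le0$, then $z\ge-\theta$ and $1+2\Lambda y\le1$, so~\eqref{eq:tangent} holds. If $y>0$, use $\rho/\alpha=1+y/\theta\ge(1+y)/\theta$ and $\e^z\ge1+z$ to get
\[
\frac{2\rho}\alpha\,\e^z\ge\frac{2(1+y)}\theta+\frac{2\ell y}\alpha\ge\frac{1+2\Lambda y}\theta .
\]
Since $\theta\le\e^\theta$, this proves~\eqref{eq:tangent} in the remaining case.

Let $x_i,y_i$ be the parameters of the nonempty sets $S_i$, and put $X=\sum_ix_i\le1$. The assumption $\sum_ie_{G^*}(S_i)\ge\alpha n$ says that $\sum_ix_iy_i\ge\theta(1-X)$. Multiply~\eqref{eq:tangent} by $x_i$ and sum:
\[
C^\theta\kappa\sum_ix_i^2\ \ge\ X+2\Lambda\theta(1-X)\ \ge\ 1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pathupper} and Corollary~\ref{cor:path}}\label{app:path}

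\begin{proof}[Proof of Theorem~\ref{thm:pathupper}]
With probability at least $0.99-o(1)$, $G^*$ is typical, satisfies $\mathcal D$, and has at least $\alpha n$ edges. On this event, every prior produced by an $\alpha$-rule has
\[
\sigma:=\sum_iw_i^2\ge\max\{1/n,\ C^{-\theta}/\kappa\}
\]
by Lemma~\ref{lem:squares}. Put $L=2C_2$. For $T=L/\sqrt\sigma$, each $Tw_i$ is at most $L$, so the left side of~\eqref{eq:criterion} is at least $T^2\sigma/L=2C_2$. The condition persists for larger $T$. By Lemma~\ref{lem:walk}, the overall success probability is at least $0.89-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Parts (a) and (b) combine Theorems~\ref{thm:pathlower} and~\ref{thm:pathupper}. So does part (c) when $\alpha\ge2$, since then $\theta\le2$. If $\alpha<2$, then $\ell\ge\log(d/4)$, so $C^\theta=\kappa^{O(1/\log d)}$. This gives (c) when $\kappa\le n$.

If $\alpha<2$ and $\kappa>n$, increase $\alpha$ until $\alpha=2$ or $\kappa=n$. This cannot increase $Q_2$, so the previous cases give $Q_2\ge n^{1/2-o(1)}$. The upper bound $C\sqrt n$ completes (c).

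For (d), note that $\kappa\ge1/\eta$ always, and that $\eta=\Omega(1)$ implies $\alpha\ge2$ and $\kappa=O(1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:steinerlower} and~\ref{thm:steinerupper}}\label{app:steiner}

Implicit constants in this section depend on $\varepsilon$. Put $K=M/(f\eta)$, so that $M/\sqrt{f\eta}=\sqrt{MK}$. By~\eqref{eq:f}, $M_*^{1+f}/\eta\le K$, with equality if $f<1$.

For $0<g\le1$, let $\alpha_g=1+(\alpha-1)/(1+g)$. Then $\alpha_g\ge1+\varepsilon/2$ and $\alpha/2\le\alpha_g\le\alpha$. Substituting into~\eqref{eq:params} gives
\begin{equation}\label{eq:alphag}
\kappa(\alpha_g)=\Theta\big(M_*^{1+g}/\eta\big),\qquad \Omega(g\alpha)\le\alpha-\alpha_g\le g\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:steinerlower}]
By Lemma~\ref{lem:hide}, it suffices to find, with high probability, an $(m,b)$-fragmented subgraph with at least $\alpha n$ edges, where
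\[
m=O(\max\{n/K,\log^2n\}),\qquad b=O(\sqrt{f\eta}).
\]

If $f=1$, keep only the edges inside a fixed set of $\lceil2\sqrt\eta\,n\rceil$ vertices. Their expected number exceeds $3\alpha n$, so Chernoff's inequality applies. Here $m=1$.

If $f\le\eta$, then $M_*^f\le\exp(\eta\ell/\varepsilon)=O(1)$, so $K=O(\kappa)$. Theorem~\ref{thm:frag}(a) gives the subgraph, with $b=0$.

Finally, let $\eta<f<1$. By Theorem~\ref{thm:frag}(a) and~\eqref{eq:alphag}, with high probability there is $H\subseteq G^*$ with at least $\alpha_fn$ edges and components of the required size $m$. With high probability, $e(G^*)\ge0.4dn$ as well. Choose a uniformly random set $B$ of size $bn=\lceil6\sqrt{f\eta}\,n\rceil$, and note that $b\le7\sqrt{f\eta}\le1/2$. Delete the edges of $H$ that touch $B$, and add all edges of $G^*$ inside $B$. The result is $(m,b)$-fragmented.

An edge touches $B$ with probability at most $2b$, and lies inside $B$ with probability at least $b^2/2$. So the expected number of edges is at least
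\[
(1-2b)\alpha_fn+\frac{b^2dn}5\ \ge\ \alpha n\Big(1-f-2b+\frac{2b^2}{5\eta}\Big)\ \ge\ \alpha n .
\]
The last step uses $b^2/(3\eta)\ge2b$ and $b^2/(15\eta)\ge f$, which follow from $b\ge6\sqrt{f\eta}\ge6\eta$. Some choice of $B$ therefore works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steinerupper}]
Work on the same event as in the proof of Theorem~\ref{thm:pathupper}, and let $L$ be a large constant. It suffices to verify~\eqref{eq:criterion}. Since $w_i\ge1/n$, its left side is at least $\min\{T,T^2/n\}$. Thus $T=\lceil L\sqrt{Mn}\rceil$ works.

Now take $T=\lceil L\sqrt{MK}\rceil$ and $g=\max\{f,1/\ell\}$. Since $M_*^{1/\ell}\le\e^{1/\varepsilon}$, equation~\eqref{eq:alphag} gives $\kappa(\alpha_g)=O(K)$. Let $B$ be the union of the components with $Tw_i>1$, and put $b=|B|/n$.

Suppose that the components outside $B$ contain at least $\alpha_gn$ edges. By Lemma~\ref{lem:squares} with density $\alpha_g$, they contribute $\Omega(T^2/K)=\Omega(L^2M)$ to~\eqref{eq:criterion}.

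Otherwise $B$ spans at least $(\alpha-\alpha_g)n$ edges. Its density $\rho=e_{G^*}(B)/|B|$ then satisfies $\rho b=\Omega(g\alpha)$. By~\eqref{eq:sparse}, either $\rho\le\e^2bd/2$ or $\rho\le\log(600/b)$. In the first case, $b=\Omega(\sqrt{g\eta})$. In the second, $b\log(600/b)=\Omega(1/\ell)$. Since $b\log(600/b)=O(\sqrt b)$, this gives $b=\Omega(\ell^{-2})=\Omega(\sqrt\eta)$.

In both cases $b=\Omega(\sqrt{f\eta})$, so the components in $B$ contribute $Tb=\Omega(LM)$ to~\eqref{eq:criterion}. The condition therefore holds when $L$ is large.
\end{proof}

\section{Future Directions}

Two questions remain close to these results. The first is to find the order of $Q_2(\alpha)$ as $\alpha\to1$, which requires the sharp constant in the last condition of~\eqref{eq:hyp}. The second is whether a polynomial-time deletion rule can force the same costs. Such a rule must find the small dense pieces efficiently without revealing useful information about the edges it deletes.

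\end{document}
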